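\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bY}{\bm{Y}}

\title{A short convergence proof of the dual spectral projected gradient method for log-determinant semidefinite programming with hidden clustering structures}
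\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Namchaisiri, Liu and Yamashita (2024) showed that the objective values of their dual spectral projected gradient (DSPG) method converge to the optimal value. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. The proof selects iterations whose outputs approach the lower limit of the objective values, and takes a limit in the line search condition along them. It needs no Lipschitz constant, no uniform lower bound on the step length, no duality theorem, and no induction over the memory of the non-monotone line search.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the convergence of a first-order method for the problem
\begin{equation}\label{primal}
\begin{split}
\min_{\bm X\in\bS^n}\ \ & \bm C\bullet\bm X-\mu\log\det\bm X+\rho\sum_{i<j}|X_{ij}|+\lambda\sum_{i<j}\sum_{s<t}|X_{ij}-X_{st}|\\
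\mbox{s.t.}\ \ & \cA(\bm X)=\bm b,\ \bm X\succ\bm 0.
\end{split}
\end{equation}
The data are $\bm C\in\bS^n$, $\bm b\in\R^m$, a linear map $\cA:\bS^n\to\R^m$, and positive weights $\mu,\rho,\lambda$. Lin et al.~\cite{Lin} proposed \eqref{primal} as an estimator for Gaussian graphical models whose concentration matrix is sparse and has clustered entries.

Nakagaki et al.~\cite{NFKY} developed the dual spectral projected gradient (DSPG) method for the model without the clustering term, by adapting the method of Birgin et al.~\cite{BMR}. Namchaisiri, Liu and Yamashita~\cite{NLY} extended it to \eqref{primal}. Their main theorem \cite[Theorem~3.9]{NLY} says that the method either stops at the dual optimal value or produces objective values that converge to it. The proof first bounds the step lengths from below through a Lipschitz estimate and deduces that a subsequence of residuals tends to zero. It then bounds the duality gap by the residual, and finally passes from a subsequence to the whole sequence by a counting argument. This takes eight preliminary statements and several results imported from \cite{NFKY}. The later analysis of a more general model in \cite{NY} follows the same plan.

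The line search in these methods is the non-monotone rule of Grippo et al.~\cite{GLL}, which compares a trial value with the worst of the last $M$ values. The general theory of this rule offers two other routes for convex problems. The first proves that the reference values are monotone, runs an induction backward through the $M$ stored iterations to show that the objective values converge, and then proves that accumulation points are stationary; see \cite{GLL,WNF} and \cite[Lemma~3.1]{HPZ}. Kanzow and Mehlitz~\cite{KM} gave an analysis of this type without Lipschitz assumptions. The second route, due to Hager et al.~\cite[Theorem~3.2]{HPZ}, combines a uniform step length bound with a recursion for the worst value in each block of $M$ iterations, and it also yields a rate. These works do not treat an objective function that is undefined on part of the set onto which one projects, as happens in the DSPG method. Sato~\cite{Sato} recently treated that situation for a monotone line search on a compact constraint set, again through a uniform step length bound.

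Our proof uses neither the backward induction nor the block recursion. In a maximization problem, it is enough to show that the \emph{lower} limit $\ell$ of the objective values is optimal. The reference values are asymptotically at least $\ell$, so iterations whose outputs have values tending to $\ell$ gain nothing over their reference values in the limit. On the other hand, an iteration that starts near a given non-optimal point gains a fixed positive amount. These two observations prove the theorem.

The contributions of this paper are the following.
\begin{itemize}
\item We prove \cite[Theorem~3.9]{NLY} in full (Theorem~\ref{thm:main}) from two elementary lemmas, one on a single iteration and one on the level set. Only textbook facts are used without proof.
\item The same proof covers the generalized method of \cite{NY}, and it allows a line search with unbounded memory (Remark~\ref{rem:scope}).
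\end{itemize}

Several ingredients are known. Lemma~\ref{lem:step} collects standard properties of a projected gradient step. The feasibility calculation in that lemma and the use of a primal feasible point in Lemma~\ref{lem:level} follow \cite{NFKY,NLY}. Examining the iteration that produces a worst value goes back to \cite{GLL}, and it is also used in \cite{BMR,HPZ}. The stability of a strict Armijo inequality under perturbation is a classical device for monotone methods; cf.~\cite{Polak}. The simplification comes from selecting the iterations directly by the lower limit, so that this device alone settles the non-monotone case.

Section~\ref{sec:method} recalls the method, Section~\ref{sec:analysis} contains the entire proof, and Section~\ref{sec:conclusion} gives concluding comments.

\subsection{Notation}

We write $\bS^n$ for the space of real symmetric $n\times n$ matrices, with inner product $\bm A\bullet\bm X:=\operatorname{tr}(\bm A\bm X)$ and the usual semidefinite orders $\succeq$ and $\succ$. The largest absolute value of an entry of $\bm X$ is $\|\bm X\|_\infty$, and $\cA^\top$ is the adjoint of $\cA$. On a product space, $\langle\cdot,\cdot\rangle$ is the sum of the inner products of the components, and $\|\cdot\|$ is the induced norm.

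The projection onto a nonempty closed convex set $\Omega$ is denoted by $P_\Omega$. It is continuous and satisfies
\begin{equation}\label{proj}
\langle\bm z-P_\Omega(\bm z),\,\bm v-P_\Omega(\bm z)\rangle\le0\qquad\text{for all $\bm z$ and all }\bm v\in\Omega.
\end{equation}

\section{The DSPG-based method}\label{sec:method}

We recall the setting of \cite{NLY}. List the strictly upper triangular entries of $\bm X$ as $x_1,\dots,x_{\bar n}$, where $\bar n=n(n-1)/2$. Let $\cQ(\bm X)\in\bS^{\bar n}$ have zero diagonal and $(i,j)$th entry $x_i-x_j$ for $i<j$. Put
\[
\cW:=\{\bm W\in\bS^n:\|\bm W\|_\infty\le\rho\},\qquad
\cS:=\{\cQ^\top(\bm Z):\bm Z\in\bS^{\bar n},\ \|\bm Z\|_\infty\le\lambda\}.
\]
Both sets are compact and convex, and we use nothing else about them. For $\bU=(\bm y,\bm W,\bm S)\in\R^m\times\bS^n\times\bS^n$, define
\[
\cB(\bU):=-\cA^\top(\bm y)+\tfrac12\bm W+\bm S,\qquad \bY(\bU):=\bm C+\cB(\bU),
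\]
and let
\[
\cM:=\R^m\times\cW\times\cS,\qquad \cN:=\{\bU:\bY(\bU)\succ\bm0\},\qquad \cF:=\cM\cap\cN.
\]
The dual problem of \cite{NLY} is
\begin{equation}\label{dual}
\max_{\bU\in\cF}\ \ g(\bU):=\bm b^\top\bm y+\mu\log\det\bY(\bU)+n\mu-n\mu\log\mu,
\end{equation}
and $g^*$ denotes its optimal value. The function $g$ is concave and continuously differentiable on the open convex set $\cN$. The following hypotheses, which are those of \cite[Assumption~2.1]{NLY}, are in force throughout.

\begin{assumption}\label{assp}
\leavevmode
\begin{itemize}
\item[{\rm(i)}] $\cA$ maps $\bS^n$ onto $\R^m$.
\item[{\rm(ii)}] Some $\widehat{\bm X}\succ\bm0$ satisfies $\cA(\widehat{\bm X})=\bm b$.
\item[{\rm(iii)}] $\cF$ is nonempty.
\end{itemize}
\end{assumption}

We regard the search direction and the initial step length as functions of $(\bU,\alpha)\in\cF\times(0,\infty)$:
\begin{equation}\label{maps}
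\bD(\bU,\alpha):=P_{\cM}\big(\bU+\alpha\nabla g(\bU)\big)-\bU,\qquad
\nu(\bU,\alpha):=\frac{\tau}{\max\{\tau,-\theta\}}\in(0,1].
\end{equation}
Here $\tau\in(0,1)$ is a parameter, $\bY(\bU)=\bm L\bm L^\top$ is the Cholesky factorization, and $\theta$ is the smallest eigenvalue of $\bm L^{-1}\cB(\bD(\bU,\alpha))\bm L^{-\top}$. With this notation, the method of \cite{NLY} reads as follows.

\begin{algorithm}[H]
\caption{The DSPG-based method of \cite{NLY} for \eqref{dual}}\label{alg}
\begin{description}
\item[Initialization.] Fix $\varepsilon\ge0$, $\tau,\gamma,\beta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}<\infty$, and an integer $M\ge1$. Start at $k=0$ with $\bU^0\in\cF$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$.

\item[Step 1.] Stop if $\|\bD(\bU^k,1)\|\le\varepsilon$.

\item[Step 2.] Put $\bD^k:=\bD(\bU^k,\alpha_k)$, $\nu_k:=\nu(\bU^k,\alpha_k)$, and
\[
r_k:=\min\big\{g(\bU^j):\max\{0,k-M+1\}\le j\le k\big\}.
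\]
Let $\sigma_k$ be the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{test}
g(\bU^k+\sigma\nu_k\bD^k)\ge r_k+\gamma\sigma\nu_k\langle\nabla g(\bU^k),\bD^k\rangle.
\end{equation}

\item[Step 3.] Put $\bU^{k+1}:=\bU^k+\sigma_k\nu_k\bD^k$ and
\[
p_k:=\langle\bU^{k+1}-\bU^k,\,\nabla g(\bU^{k+1})-\nabla g(\bU^k)\rangle.
\]
If $p_k\ge0$, take $\alpha_{k+1}:=\alpha_{\max}$. Otherwise, take for $\alpha_{k+1}$ the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $-\|\bU^{k+1}-\bU^k\|^2/p_k$. Increase $k$ by one and repeat from Step~1.
\end{description}
\end{algorithm}

\begin{remark}[Continuity]\label{rem:cont}
Formula \eqref{maps} gives $\nu=1$ for $\theta\ge0$ and $\nu=\min\{1,-\tau/\theta\}$ for $\theta<0$, which is the rule stated in \cite{NLY}. It also shows that $\bD$ and $\nu$ are continuous on $\cF\times(0,\infty)$, because $\nabla g$, $P_{\cM}$, the Cholesky factor, its inverse and the smallest eigenvalue are continuous functions of their arguments.
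\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

The first lemma describes one iteration from an arbitrary feasible point.

\begin{lemma}[One iteration]\label{lem:step}
Let $\bU\in\cF$ and $\alpha>0$, and write $\bD=\bD(\bU,\alpha)$ and $\nu=\nu(\bU,\alpha)$.
\begin{itemize}
\item[{\rm(i)}] $\bU+\sigma\nu\bD\in\cF$ for every $\sigma\in[0,1]$.
\item[{\rm(ii)}] If $\bD=\bm0$, then $g(\bU)=g^*$.
\item[{\rm(iii)}] If $\bD\ne\bm0$, then $\langle\nabla g(\bU),\bD\rangle>0$, and some $\sigma\in\{1,\beta,\beta^2,\dots\}$ satisfies
\begin{equation}\label{strict}
g(\bU+\sigma\nu\bD)>g(\bU)+\gamma\sigma\nu\langle\nabla g(\bU),\bD\rangle.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The point $\bU+\sigma\nu\bD$ lies on the segment between $\bU\in\cM$ and $\bU+\bD\in\cM$, so it belongs to $\cM$. The definitions of $\theta$ and $\nu$ give $\cB(\bD)\succeq\theta\bY(\bU)$ and $\sigma\nu\theta\ge-\tau$. Hence $\bY(\bU+\sigma\nu\bD)\succeq(1-\tau)\bY(\bU)\succ\bm0$, which proves (i).

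By \eqref{proj},
\[
\langle\alpha\nabla g(\bU)-\bD,\,\bV-\bU-\bD\rangle\le0\qquad\text{for all }\bV\in\cM.
\]
If $\bD=\bm0$, this and concavity give $g(\bV)\le g(\bU)+\langle\nabla g(\bU),\bV-\bU\rangle\le g(\bU)$ for all $\bV\in\cF$, which proves (ii). If $\bD\ne\bm0$, the choice $\bV=\bU$ gives $\alpha\langle\nabla g(\bU),\bD\rangle\ge\|\bD\|^2>0$. Therefore
\[
\lim_{t\downarrow0}\frac{g(\bU+t\bD)-g(\bU)}{t}=\langle\nabla g(\bU),\bD\rangle>\gamma\langle\nabla g(\bU),\bD\rangle,
\]
and \eqref{strict} holds for all small $\sigma>0$.
\end{proof}

The second lemma is the only place where Assumption~\ref{assp}\,(i) and (ii) enter.

\begin{lemma}[Compactness of the level set]\label{lem:level}
Algorithm~\ref{alg} is well defined, its iterates belong to $\cL:=\{\bU\in\cF:g(\bU)\ge g(\bU^0)\}$, and $\cL$ is compact.
\end{lemma}

\begin{proof}
Suppose that $\bU^0,\dots,\bU^k\in\cL$, so that $g(\bU^0)\le r_k\le g(\bU^k)$. Then \eqref{test} holds for $\sigma=1$ if $\bD^k=\bm0$, and for the $\sigma$ of Lemma~\ref{lem:step}\,(iii) otherwise. Thus $\sigma_k$ exists. Lemma~\ref{lem:step} and \eqref{test} give $\bU^{k+1}\in\cF$ and $g(\bU^{k+1})\ge r_k$, so $\bU^{k+1}\in\cL$.

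For compactness, let $\xi>0$ be the smallest eigenvalue of $\widehat{\bm X}$. For $\bU\in\cL$,
\[
\bm b^\top\bm y=\widehat{\bm X}\bullet\cA^\top(\bm y)=\widehat{\bm X}\bullet\big(\bm C+\tfrac12\bm W+\bm S\big)-\widehat{\bm X}\bullet\bY(\bU).
\]
The first term on the right is bounded, and $\widehat{\bm X}\bullet\bY(\bU)\ge\xi\operatorname{tr}\bY(\bU)$. So the eigenvalues $e_1,\dots,e_n$ of $\bY(\bU)$ satisfy
\[
g(\bU^0)\le g(\bU)\le c+\sum_{i=1}^n(\mu\log e_i-\xi e_i)
\]
with a constant $c$ independent of $\bU$. The function $e\mapsto\mu\log e-\xi e$ is bounded above, and it tends to $-\infty$ as $e\downarrow0$ and as $e\to\infty$. Hence there are constants $0<c_1\le c_2$ with
\[
\cL\subseteq\cK:=\{\bU\in\cM:c_1\bm I\preceq\bY(\bU)\preceq c_2\bm I\}\subseteq\cF.
\]
The set $\cK$ is closed. It is also bounded: $\bm W$, $\bm S$ and $\bY(\bU)$ are bounded on $\cK$, hence so is $\cA^\top(\bm y)$, and $\cA^\top$ is injective. Since $g$ is continuous on $\cK$, the set $\cL$ is a closed subset of the compact set $\cK$.
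\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[{\cite[Theorem~3.9]{NLY}}]\label{thm:main}
Let $\varepsilon=0$. Either Algorithm~\ref{alg} stops at an iterate with $g(\bU^k)=g^*$, or it generates an infinite sequence with
\[
\lim_{k\to\infty}|g(\bU^k)-g^*|=0.
\]
\end{theorem}

\begin{proof}
If the algorithm stops at $\bU^k$, then $\bD(\bU^k,1)=\bm0$, and Lemma~\ref{lem:step}\,(ii) applies. Otherwise, put $\ell:=\liminf_{k\to\infty}g(\bU^k)$, which is finite by Lemma~\ref{lem:level}. Since $g(\bU^k)\le g^*$ for all $k$, it suffices to show that $\ell=g^*$. Each $r_k$ equals $g(\bU^j)$ for some $j>k-M$, so
\begin{equation}\label{ref}
\liminf_{k\to\infty}r_k\ge\ell.
\end{equation}

Choose an infinite index set $J$ along which $g(\bU^{k+1})\to\ell$. By Lemma~\ref{lem:level}, we may shrink $J$ so that also $(\bU^k,\alpha_k)\to(\bar{\bU},\bar\alpha)\in\cL\times[\alpha_{\min},\alpha_{\max}]$. By Remark~\ref{rem:cont}, $\bD^k\to\bar{\bD}:=\bD(\bar{\bU},\bar\alpha)$ and $\nu_k\to\bar\nu:=\nu(\bar{\bU},\bar\alpha)>0$ along $J$.

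Suppose that $\bar{\bD}\ne\bm0$, and fix the $\sigma$ given by Lemma~\ref{lem:step}\,(iii) at $(\bar{\bU},\bar\alpha)$. Both sides of the strict inequality \eqref{strict} are continuous in $(\bU,\alpha)$, so it holds at $(\bU^k,\alpha_k)$ for all large $k\in J$. As $g(\bU^k)\ge r_k$, this $\sigma$ then satisfies \eqref{test}. Thus, for these $k$, we have $\sigma_k\ge\sigma$ and
\[
g(\bU^{k+1})\ge r_k+\gamma\sigma\nu_k\langle\nabla g(\bU^k),\bD^k\rangle.
\]
Letting $k\to\infty$ in $J$ and using \eqref{ref}, we reach the contradiction
\[
\ell\ge\ell+\gamma\sigma\bar\nu\langle\nabla g(\bar{\bU}),\bar{\bD}\rangle>\ell.
\]

Hence $\bar{\bD}=\bm0$. It follows that $\bU^{k+1}=\bU^k+\sigma_k\nu_k\bD^k\to\bar{\bU}$ along $J$, so $\ell=g(\bar{\bU})$. By Lemma~\ref{lem:step}\,(ii), $g(\bar{\bU})=g^*$.
\end{proof}

\begin{remark}[Scope of the proof]\label{rem:scope}
The argument applies without further work in the following situations.
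\begin{itemize}
\item[{\rm(a)}] The term $\frac12\bm W+\bm S$ with $(\bm W,\bm S)\in\cW\times\cS$ may be replaced by any linear function of a variable that ranges over a compact convex set. For example, one may require $\bm W$ to have zero diagonal, matching the off-diagonal penalty in \eqref{primal}. The choice $\bm S_1+\dots+\bm S_H$, with each $\bm S_h$ in a linear image of a norm ball, gives \cite[Theorem~11]{NY}.
\item[{\rm(b)}] The formula for $\alpha_{k+1}$ was not used, so any choice in $[\alpha_{\min},\alpha_{\max}]$ is allowed.
\item[{\rm(c)}] The reference values entered only through $g(\bU^0)\le r_k\le g(\bU^k)$ and \eqref{ref}. One may therefore take $r_k=\min_{j_k\le j\le k}g(\bU^j)$ for any indices $0\le j_k\le k$ with $j_k\to\infty$, even when $k-j_k$ is unbounded.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the convergence theorem of Namchaisiri, Liu and Yamashita from the concavity of the dual objective function, the compactness of a level set, and the continuity of the search direction and the initial step length. Once the subsequence is chosen by the values $g(\bU^{k+1})$, the non-monotonicity of the line search costs only the inequality \eqref{ref}.

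Like the original theorem, our result gives no rate of convergence. A natural next question is how the rate depends on the growth of the memory allowed in Remark~\ref{rem:scope}\,(c).

\begin{small}
\begin{thebibliography}{99}

\bibitem{BMR}
E.~G. Birgin, J.~M. Mart\'inez, and M.~Raydan.
Nonmonotone spectral projected gradient methods on convex sets.
\emph{SIAM J. Optim.}, 10(4):1196--1211, 2000.

\bibitem{GLL}
L.~Grippo, F.~Lampariello, and S.~Lucidi.
A nonmonotone line search technique for Newton's method.
\emph{SIAM J. Numer. Anal.}, 23(4):707--716, 1986.

\bibitem{HPZ}
W.~W. Hager, D.~T. Phan, and H.~Zhang.
Gradient-based methods for sparse recovery.
\emph{SIAM J. Imaging Sci.}, 4(1):146--165, 2011.
Statement numbers refer to arXiv:0912.1660.

\bibitem{KM}
C.~Kanzow and P.~Mehlitz.
Convergence properties of monotone and nonmonotone proximal gradient methods revisited.
\emph{J. Optim. Theory Appl.}, 195:624--646, 2022.

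\bibitem{Lin}
M.~Lin, D.~Sun, K.-C. Toh, and C.~Wang.
Estimation of sparse Gaussian graphical models with hidden clustering structure.
arXiv:2004.08115, 2020.

\bibitem{NFKY}
T.~Nakagaki, M.~Fukuda, S.~Kim, and M.~Yamashita.
A dual spectral projected gradient method for log-determinant semidefinite problems.
\emph{Comput. Optim. Appl.}, 76:33--68, 2020.

\bibitem{NLY}
C.~Namchaisiri, T.~Liu, and M.~Yamashita.
A new dual spectral projected gradient method for log-determinant semidefinite programming with hidden clustering structures.
arXiv:2403.18284, 2024.

\bibitem{NY}
C.~Namchaisiri and M.~Yamashita.
Dual spectral projected gradient method for generalized log-det semidefinite programming.
arXiv:2409.19743, 2024.

\bibitem{Polak}
E.~Polak.
\emph{Computational Methods in Optimization: A Unified Approach}.
Academic Press, 1971.

\bibitem{Sato}
K.~Sato.
Projected-gradient analysis for open-domain convex optimization under boundary blow-up: Application to controllability scoring.
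arXiv:2607.23674, 2026.

\bibitem{WNF}
S.~J. Wright, R.~D. Nowak, and M.~A.~T. Figueiredo.
Sparse reconstruction by separable approximation.
\emph{IEEE Trans. Signal Process.}, 57(7):2479--2493, 2009.

\end{thebibliography}
\end{small}

\end{document}
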